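# Provably Learning Latent Tree Models from Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent tree models can encode noisy parities, so they are believed to be hard to learn from independent samples. Liu and Moitra removed this barrier for hidden Markov models by letting the learner choose a prefix and sample the next token. Their algorithm needs low rank between every prefix and its continuation. For a latent tree, that rank can be exponential.

We show that the same oracle suffices for trees. Our main result is a polynomial-time algorithm that learns any latent tree model whose leaves appear in left-to-right order. The tree is unknown, and there are no nonsingularity or separation assumptions. An arbitrary leaf order is allowed when the tree is given. When neither the tree nor the leaf order is known, we obtain running time $2^{\tilde O(\sqrt n)}$.

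Following Golowich, Liu and Shetty, we compute the representation of a string by linear programming. We draw the program's tests from the learner's own mistakes.

## 1 Introduction

Latent tree models are a basic description of hierarchical dependence, used in phylogenetics, parsing and tractable probabilistic modeling. Beyond special cases such as binary hidden states, algorithms for learning them require well-conditioned transition or moment matrices. Mossel and Roch [MR05] explained why: without such conditions, both phylogenies and hidden Markov models (HMMs) can express parity with noise.

Mahajan, Kakade, Krishnamurthy and Zhang [MKKZ23] proposed avoiding this obstacle through interaction, and asked whether every HMM can be learned from conditional samples. Liu and Moitra [LM25] proved that it can. This settles the case where the hidden variables form a path. We address the remaining case:

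- Do conditional samples remove the need for nondegeneracy assumptions on trees?
- Can a learner exploit a tree that it does not know, when it may condition only on prefixes?

### 1.1 Low Tree Rank

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $P$ be a distribution on $\Sigma^n$. For $S\subseteq[n]$, write $\bar S$ for its complement and $P_S$ for its marginal.

**Definition 1.1 (Low-rank set).** A set $S$ is *$(d,\tau)$-low-rank* for $P$ if there is a function $L:\Sigma^n\to\mathbb R$ with $\|P-L\|_1\le\tau$ such that the matrix $L(x_S,x_{\bar S})$ has rank at most $d$.

**Definition 1.2 (Tree rank).** A *tree* is a rooted binary tree with leaf set $[n]$. A *cluster* is the set of leaves below a node. We say that $P$ has *$\tau$-approximate rank $d$* on the tree if every cluster is $(d,\tau)$-low-rank. The tree is *ordered* if all its clusters are intervals.

A latent tree model with $d$ states per node has rank $d$ on its tree, with $\tau=0$. Indeed, conditioning on a node makes its cluster independent of the other leaves. The same argument gives rank $k^{w+1}$ for a graphical model of treewidth $w$ with $k$ states per variable, any of which may be hidden.

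Ordered trees already go well beyond left-to-right models. Take $2k$ uniform bits and append $\bigoplus_{i\le k}x_ix_{2k+1-i}$, flipped with probability $1/10$. This distribution has rank at most $4$ on the tree that grows outward from the middle. Across the middle cut, both its probability matrix and its logit matrix have rank $2^k$. The guarantees of [LM25] and [GLS25] are therefore exponential on this example.

### 1.2 Our Contributions

**Definition 1.3 (Conditional sampling oracle).** Given a prefix $x_{1:t-1}$ of positive probability, the oracle returns a fresh draw from $P(x_t=\cdot\mid x_{1:t-1})$.

**Theorem 1.4 (Informal version of Theorem 5.8 and Corollary 5.9).** *Suppose $P$ has rank $d$ on some tree. Conditional samples suffice to learn $P$ to total variation distance $\varepsilon$ in the following time:*

1. *$\mathrm{poly}(n,q,d,1/\varepsilon)$, if the tree is unknown but ordered;*
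2. *$\mathrm{poly}(n,q,d,1/\varepsilon)$, if the tree is arbitrary but known;*
3. *$\exp(O(\sqrt n\log^2n\log(dq)))\cdot\mathrm{poly}(1/\varepsilon)$, if the tree is arbitrary and unknown.*

*The first two guarantees also hold for $\tau$-approximate rank $d$, for an inverse-polynomial $\tau$.*

The first item contains the theorem of [LM25], up to the degree of the polynomial, and uses the same oracle. The best bound for trees that we can derive from earlier work is quasi-polynomial, with a factor $d^{O(\log n)}$. That bound needs both the tree and a stronger oracle (see Section 3).

Our learner is improper: it outputs an efficiently computable next-token predictor. The polynomials have large degree, and we have not optimized them.

## 2 Technical Overview

### 2.1 Representing strings by linear programming

A string $x$ on a cluster $S$ induces a conditional distribution on the coordinates outside $S$. By low rank, this distribution is usually close to a bounded linear combination of those induced by a few sampled strings, which we call *anchors*. We want to compute the coefficients from the leaves upward, without using the oracle.

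Fixed linear updates are unsuitable, because ill-conditioning makes coefficients and errors grow. We follow Golowich, Liu and Shetty [GLS25] and solve linear programs at prediction time. The true coefficient vector is bounded, so it is feasible and certifies that the optimum is good.

Their program treats all steps of a path together. On a tree the corresponding constraints are bilinear, so we solve one program per node instead. After rebalancing the tree to depth $O(\log n)$, we can afford to lose an absolute constant factor at each level.

### 2.2 Controlling the interaction between siblings

Let $U$ and $W$ be siblings holding strings $x$ and $y$. Their parent's conditional distribution is obtained from a bilinear map $\rho$. If the two representations have errors $e_x$ and $e_y$, the parent's error is

$$\rho(e_x,y)+\rho(x,e_y)+\rho(e_x,e_y).$$

The norms of the first two terms average to exactly the children's errors. The third term looks quadratically small, but it need not be. If two uniform signs have correlation $\xi$, confusing one with its negative costs $\Theta(\xi)$, and the cross term is also $\Theta(\xi)$.

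The direct bound on the cross term loses the $\ell_1$ norm of a coefficient vector, which is polynomial in $d$. Losing this at every level gives $d^{O(\log n)}$ again.

**Our approach: testing against the sibling's mistakes.** In [GLS25], a failed prediction supplies a new future on which later solutions must be accurate. Our penalty across siblings is loosely analogous.

> **Main Idea 2.1.** First fix the predictor for $U$ and record its errors on fresh samples. Then, in the program for $W$, penalize a coefficient vector $c$ by
> $$\Psi(c)=\mathbb E_x\|\rho(e_x,c)\|.$$

The penalty is convex. On a true string $y$, its average is exactly the error already made at $U$. The optimizer competes with the true coefficients, so it cannot amplify that error by much. This gives the recurrence

$$\varepsilon_{U\cup W}\le4(\varepsilon_U+\varepsilon_W)+O(\eta),$$

where $\eta$ is the estimation accuracy. The constant $4$ does not depend on the rank.

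### 2.3 Working without marginals

The map $\rho$ divides a joint probability by marginals on arbitrary sets. A prefix oracle does not supply these marginals, but it does supply the joint probabilities of spliced samples.

> **Main Idea 2.2.** An array of correctly normalized probabilities has slice averages close to one. Rescaling the unnormalized array to have this property recovers the required ratios, even when it does not recover the marginals.

### 2.4 Finding the tree

The analysis uses only two properties of a cluster: its ratios are rarely large, and sampled anchors span it well. We test both properties for every candidate set. Dynamic programming then assembles a shallow tree from the accepted sets. This tree may differ from the one that generated the data.

## 3 Related Work

**Independent samples.** Two-state latent trees are learnable in polynomial time [CGG01]; see also [KDDC23]. For larger state spaces, the guarantees in [MR05, PSX11] depend on determinants or singular values. Ours involve neither.

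**Queries.** Multiplicity tree automata can be learned from exact membership and equivalence queries [MW15]. That method uses exact linear algebra and does not control the errors caused by sampling.

The closest results are [MKKZ23, LM25], which concern low rank across prefix cuts. The leaves of a known tree can be reordered so that every prefix is a union of $O(\log n)$ clusters. If the oracle also permits conditioning in this new order, [LM25] gives time $d^{O(\log n)}\mathrm{poly}(n,q,1/\varepsilon)$.

**Borrowed ideas.** From [GLS25] we take prediction by linear programs with bounded coefficients, and robustness through queries on spliced samples. Their theorem concerns logit rank, and we do not invoke it.

Sampled barycentric spanners and the simulation of an exact oracle by cached samples appear in [LM25]; for the spanners, see also [AK08]. Tree balancing goes back to Brent [Bre74], and matrix scaling to Sinkhorn [Sin64]. Exact rank inequalities like Lemma 5.1(c) appear in [CHLW14].

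## 4 Algorithm

### 4.1 Preliminaries on the oracles

Until the end of Section 5.4, we assume an *exact oracle* that returns next-token probabilities. It lets us sample from and evaluate every prefix marginal $P_{[t]}$.

We learn each position separately. For $t=1$ we store the token distribution. Now fix $t\ge2$, write $P$ for $P_{[t]}$, and take complements within $[t]$.

For a partition $(U,W,Z)$ of $[t]$, define the *ratio*

$$\rho(a,a',b)=\frac{P(a,a',b)}{P_U(a)P_W(a')P_Z(b)}$$

wherever the denominator is positive. The case $(S,\emptyset,\bar S)$ is denoted $\rho_S(a,b)$.

We extend these expressions linearly to signed measures in the arguments $a,a'$. Thus $\rho_S(\mu)$ and $\rho(\mu,\nu)$ are functions of the *context* $b$. Write $[x]$ for the point mass at $x$, and put $\|g\|_S=\mathbb E_{b\sim P_{\bar S}}|g(b)|$. Canceling denominators gives

$$\|\rho_S(\mu)\|_S=\Big\|\sum_a\mu(a)P(\cdot\mid a)\Big\|_1.\tag{1}$$

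For $S=U\sqcup W$, it also gives

$$\mathbb E_{y\sim P_W}\|\rho(\mu,[y])\|_S=\|\rho_U(\mu)\|_U,\qquad \mathbb E_{x\sim P_U}\|\rho([x],\nu)\|_S=\|\rho_W(\nu)\|_W.\tag{2}$$

Lemma 5.4 supplies a procedure **Ratio** that estimates ratios. Lemma 5.6 supplies a procedure **Test** that screens candidate clusters.

### 4.2 Algorithm description

The input includes a family $\mathcal R$ of sets, promised to contain the clusters of a suitable tree. For an unknown ordered tree, $\mathcal R$ consists of all intervals. Set $R=qd^2$. The parameters $h,\eta,m,N$ are given in Section 5.2.

Once a tree is selected, each cluster $S$ receives independent anchors $a_i^S\sim P_S$. The root and each left child receive $m$ anchors. Each right child receives $m^3$. We identify a coefficient vector $c$ with the measure $\sum_ic_i[a_i^S]$.

For a leaf, put $F_S\theta=\rho_S(\theta)$. For a node $S$ with left child $U$ and right child $W$, put

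$$F_S\theta=\sum_{i,j}\theta_{ij}\,\rho(a_i^U,a_j^W,\cdot).$$

We use two seminorms:

$$\Phi_S(c,\theta)=\|\rho_S(c)-F_S\theta\|_S,\qquad \Psi_S(\nu)=\mathbb E_{x\sim P_U}\|\rho(c_U(x)-[x],\nu)\|_S.$$

Here $c_U$ is the map defined by (3) below. The algorithm needs $\Psi_S$ only on measures supported on the anchors of $W$.

Each seminorm is the expected absolute value of a random linear form. Its *sketch*, denoted by a tilde, replaces the expectation by an average over $N$ fresh draws and replaces every ratio by the output of **Ratio**. A draw consists of a context $b$ and, for $\Psi_S$, an independent string $x$.

**Algorithm 1: Learning position $t$.**

1. Run **Test** on every nonempty set $(C\setminus C')\cap[t-1]$ with $C\in\mathcal R$ and $C'\in\mathcal R\cup\{\emptyset\}$.
2. By dynamic programming over these sets, find a tree on $[t-1]$ of depth at most $h$ whose clusters were all accepted. If none exists, return the uniform predictor.
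3. Draw fresh anchors. Store $P(x_t=\cdot\mid a_i)$ for every root anchor $a_i$.
4. From the leaves upward, store $\tilde\Phi_S$ for every cluster and $\tilde\Psi_S$ for every internal cluster.

**Algorithm 2: Predicting position $t$.**

1. At a leaf with symbol $x$, let $\theta_S(x)$ be the indicator vector of the first anchor equal to $x$. If there is none, use zero.
2. At an internal node $S=U\sqcup W$ with strings $x,y$, compute
$$c_U(x)\in\arg\min_{\|c\|_1\le R}\tilde\Phi_U(c,\theta_U(x)),\tag{3}$$
$$c_W(y)\in\arg\min_{\|c\|_1\le R}\big\{\tilde\Phi_W(c,\theta_W(y))+\tilde\Psi_S(c)\big\},\tag{4}$$
$$\theta_S(x,y)=\frac{c_U(x)\otimes c_W(y)}{\max\{\eta,\ \tilde\Phi_S(0,c_U(x)\otimes c_W(y))\}}.\tag{5}$$
3. Apply (3) at the root to obtain $c$. Return a distribution closest in $\ell_1$ to $\sum_ic_iP(x_t=\cdot\mid a_i)$.

All minimizations in Algorithm 2 are linear programs, with ties broken deterministically. Constructing $\tilde\Psi_S$ requires only the data already stored for the subtree of $U$, so the definitions are not circular.

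## 5 Analysis of the Algorithm

### 5.1 Technical preliminaries

We use the following fact twice. Any finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. To see this, choose a basis of maximum volume and apply Cramer's rule.

**Lemma 5.1.** *Let $S$ be $(d,\tau)$-low-rank for a distribution $P$ on $\Sigma^n$.*

*(a) So is $\bar S$. Moreover, $S\cap[t]$ is $(d,\tau)$-low-rank for $P_{[t]}$.*

*(b) Adding or removing one coordinate gives a $(qd,\tau)$-low-rank set.*

*(c) If $S'$ is $(d',\tau')$-low-rank, then $S\cup S'$ is $(dd',3d(\tau+\tau'))$-low-rank.*

*Proof.* Write the approximant for $S$ as $L=\sum_{i\le d}u_i(x_S)v_i(x_{\bar S})$. For (a), transpose this expression or sum out coordinates. For (b), split each term according to the value of the moved coordinate.

For (c), let $L'$ be the approximant for $S'$. For $a\in\Sigma^S$, put $w(a)=\|L(a,\cdot)-L'(a,\cdot)\|_1+\xi$, where $\xi>0$. A maximum-volume basis of the vectors $L(a,\cdot)/w(a)$ gives at most $d$ strings $a_i$ such that

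$$L(a,\cdot)=\sum_i\lambda_i(a)L(a_i,\cdot),\qquad|\lambda_i(a)|\le w(a)/w(a_i).$$

Define $L''(a,\cdot)=\sum_i\lambda_i(a)L'(a_i,\cdot)$. Each summand has rank at most $d'$ across $S\cup S'$. Furthermore,

$$\|L-L''\|_1\le d\sum_aw(a)\le d(\tau+\tau'+\xi q^n).$$

If $\tau+\tau'>0$, taking $\xi=(\tau+\tau')q^{-n}$ proves the claim. Otherwise $L''=L=P$. ∎

**Lemma 5.2 (Balancing).** *For every tree on $[n]$, there is another of depth at most $h=3\lceil\log_{3/2}n\rceil$ whose clusters have the form $C$ or $C\setminus C'$, where $C'\subset C$ are clusters of the original tree.*

*Proof.* We show that three levels of splitting reduce any such set $S$, with $|S|\ge2$, to sets of the same forms and of size at most $2|S|/3$.

If $S=C$, descend through larger children to the first cluster $C'$ of size at most $2|S|/3$. It has size at least $|S|/3$. Split $S$ into $C'$ and $C\setminus C'$.

If $S=C\setminus C'$, consider the path $C=C_0\supset\dots\supset C_k=C'$. Let $i$ be the first index with $|C\setminus C_i|\ge|S|/2$. Split off $C_i\setminus C'$ and then $C\setminus C_{i-1}$, skipping empty sets. Both have size at most $|S|/2$. The remainder $C_{i-1}\setminus C_i$ is an original cluster, so it is a singleton or the first case applies. ∎

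We measure the quality of $k$ random anchors by

$$\sigma_S(k)=\mathbb E\min_{\|c\|_1\le R}\|\rho_S(c-[x])\|_S,$$

where $x$ and the anchors are independent draws from $P_S$.

**Lemma 5.3.** *If $S$ is $(R,\tau)$-low-rank, then $\sigma_S(k)\le R/k+(k+1)\tau$.*

*Proof.* Let $L$ be the approximant. Put $\ell_a=L(a,\cdot)/P_S(a)$ and $e(a)=\|\ell_a-P(\cdot\mid a)\|_1$, so that $\mathbb Ee(a)\le\tau$.

Write $a_0=x$, and choose uniformly among the maximum-volume bases of $\ell_{a_0},\dots,\ell_{a_k}$. By symmetry, index $0$ belongs to the basis with probability at most $R/(k+1)$. In that case take $c=0$, which costs $1$. Otherwise use the coefficients of $\ell_{a_0}$ in the basis. They have $\ell_1$ norm at most $R$, and by (1) they cost at most $\sum_{i=0}^ke(a_i)$. ∎

### 5.2 Settings of the parameters

With $h$ as in Lemma 5.2, set

$$\eta=\frac{\varepsilon}{200n^24^h},\qquad m=\Big\lceil\frac{4R}\eta\Big\rceil,\qquad D=2m^4,\qquad\zeta=\frac1{16m^3D(m+1)(R+1)}.$$

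The following quantities depend on a parameter $\kappa\in(0,1)$:

- $\lambda=\kappa/9$, $\ k_0=\lceil8R/\lambda\rceil$, and $\Lambda_0=4Rk_0/\lambda$.
- $\beta=(\lambda/\Lambda_0)^3$, $\ N_0=\lceil1/(\lambda^2\beta)\rceil$, and $\Lambda=(N_0/\lambda)^3(\Lambda_0/\lambda)^2$.
- $\Lambda_1=\Lambda^2/\kappa$, $\ N_1=\lceil2\Lambda_1^2/\kappa^2\rceil$, and $H=n\ln q+\ln(3N_1\Lambda_1/\kappa)$.

Since $H=O(n\log q+\log(R/\kappa))$, we can fix an inverse-polynomial $\kappa$ with $20\sqrt{H\kappa}\le\zeta$. Finally, set

$$N=\big\lceil D(32m^3(R+1)\Lambda_1)^2\big\rceil,\qquad\tau_1=\tfrac12\max\{m^3,k_0\}^{-2}.$$

Because $4^h=n^{O(1)}$, all these quantities and their reciprocals are polynomially bounded in $n,q,d,1/\varepsilon$. By Lemma 5.3, every $(R,\tau_1)$-low-rank set satisfies

$$\sigma_S(k)\le2R/k\qquad\text{for }k\in\{m,m^3,k_0\}.\tag{6}$$

We call $S$ *bounded* if $\Pr_{x\sim P}[\rho_S(x)>\Lambda]\le\kappa$. We call it *good* if it is bounded and $\sigma_S(k)\le4R/k$ for $k\in\{m,m^3\}$. The empty set is bounded.

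### 5.3 Supporting lemmas

We first estimate ratios using only joint probabilities.

**Lemma 5.4 (Ratio).** *Let $(U,W,Z)$ be a partition with $U$ and $W$ bounded, and put $\bar\rho=\min\{\rho,\Lambda_1\}$. There is a polynomial-time randomized procedure whose output $\tilde\rho$ satisfies*

$$\mathbb E|\rho-\bar\rho|\le\zeta,\qquad\mathbb E|\tilde\rho-\bar\rho|\le\zeta$$

*when its input is drawn from $P_U\otimes P_W\otimes P_Z$.*

*Proof.* For $x=(a,a',b)\sim P$, we have

$$\rho(x)=\rho_U(x)\,\rho_W(x)\,\frac{P_{U\cup Z}(a,b)P_{W\cup Z}(a',b)}{P_Z(b)P(x)}.$$

The last factor has mean at most one. Markov's inequality and a union bound give $\Pr_P[\rho>\Lambda_1]\le3\kappa$. Since $\rho$ is the density of $P$ with respect to the product measure, $\mathbb E(\rho-\bar\rho)\le3\kappa\le\zeta$ under that measure.

*The procedure.* Form three lists of $N_1$ independent samples from $P_U,P_W,P_Z$, with the three input strings placed at independent uniform positions. Let $P_{ijk}$ be the probability of the corresponding splice. Minimize the convex function

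$$f(u,v,w)=\operatorname{avg}_{ijk}\big(P_{ijk}e^{u_i+v_j+w_k}-u_i-v_j-w_k\big)$$

over $[0,H]^{3N_1}$ to additive accuracy $\kappa$. The ellipsoid method does this in polynomial time. Put $Y_{ijk}=P_{ijk}e^{u_i+v_j+w_k}$, and return $\min\{Y_{ijk},\Lambda_1\}$ at the input positions.

*Slice averages.* Let $X_{ijk}$ be the true ratios. Conditional on the string defining a slice, the average of $X$ over that slice has mean one. After truncation at $\Lambda_1$, its conditional variance is at most $2\Lambda_1^2/N_1\le\kappa^2$, since two terms are independent unless they share another index. The expected distance of the untruncated slice average from one is therefore at most $3\kappa+\kappa+3\kappa$.

Let $V$ be the sum, over the three directions, of the mean distance of the slice averages from one. Then $\mathbb EV\le21\kappa$.

*Stability.* Let $(u^*,v^*,w^*)$ be the negative logarithms of the true marginal probabilities. This point lies in the box except with probability $3N_1q^ne^{-H}=\kappa/\Lambda_1$. Call the event that it does $\mathcal E$.

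Put $\ell_{ijk}=(u-u^*)_i+(v-v^*)_j+(w-w^*)_k$, so that $Y=Xe^\ell$. On $\mathcal E$,

$$\operatorname{avg}X(e^\ell-1-\ell)=f(u,v,w)-f(u^*,v^*,w^*)-\operatorname{avg}(X-1)\ell\le\kappa+HV.$$

Since $e^\ell-1-\ell\ge(e^{\ell/2}-1)^2$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{avg}(\sqrt Y-\sqrt X)^2\big]\le22H\kappa.$$

Now use $|Y-X|\le(\sqrt Y-\sqrt X)^2+2\sqrt X\,|\sqrt Y-\sqrt X|$, Cauchy–Schwarz, and $\mathbb EX=1$. The input positions are uniform and independent of the lists, so

$$\mathbb E|\tilde\rho-\bar\rho|\le22H\kappa+2\sqrt{22H\kappa}+\kappa\le16\sqrt{H\kappa}.$$

The remaining slack allows the output to be rounded to polynomially many bits. ∎

Every seminorm we sketch has the form $M(z)=\mathbb E_\omega|\langle z,G(\omega)\rangle|$, in dimension at most $D$. Each coordinate of $G$ combines at most $m+1$ ratios, with coefficients of total absolute value at most $R+1$. The arguments of each ratio are anchors or parts of the fresh draw $\omega$. Unconditionally, they are independent samples from the appropriate marginals.

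**Lemma 5.5 (Sketches).** *If the clusters involved are bounded, then*

$$\mathbb E\sup_{\|z\|_1\le1}|\tilde M(z)-M(z)|\le\frac1{4m^3}.$$

*Proof.* Replace every true or estimated ratio by $\bar\rho$. By Lemma 5.4, this changes each of $M$ and $\tilde M$, uniformly on the unit ball, by at most $D(m+1)(R+1)\zeta=1/(16m^3)$ in expectation.

Now condition on the anchors and all previously stored data. The truncated vectors $\bar G^1,\dots,\bar G^N$ are i.i.d., with entries bounded by $(R+1)\Lambda_1$. For independent uniform signs $s_k$, symmetrization and contraction [LT91] give

$$\mathbb E\sup_{\|z\|_1\le1}\Big|\operatorname{avg}_k|\langle z,\bar G^k\rangle|-\mathbb E|\langle z,\bar G\rangle|\Big|\le4\,\mathbb E\|\operatorname{avg}_ks_k\bar G^k\|_\infty.$$

Bounding the last norm by the Euclidean norm gives at most $4(R+1)\Lambda_1\sqrt{D/N}\le1/(8m^3)$. ∎

A candidate set need not be bounded, and then **Ratio** may be unreliable. The test therefore begins with a statistic in which the marginals cancel.

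**Lemma 5.6 (Test).** *There is a procedure, running in polynomial time times $\log(2/\delta')$, that with probability at least $1-\delta'$ accepts $S$ if it is $(R,\tau_1)$-low-rank and rejects $S$ if it is not good.*

*Proof.* In one trial, draw $x=(a,b)\sim P$, split according to $S$, and draw $N_0$ further samples. The trial succeeds if one of them, $x'=(a',b')$, satisfies

$$\frac{P(a,b')P(a',b)}{P(x)P(x')}=\frac{\rho_S(a,b')\rho_S(a',b)}{\rho_S(x)\rho_S(x')}\ge(\lambda/\Lambda_0)^2.\tag{7}$$

Estimate the failure probability to within $\lambda$, and reject if the estimate exceeds $5\lambda$.

*Sets that pass are bounded.* Each of $\rho_S(a,b')$, $\rho_S(a',b)$ and $1/\rho_S(x')$ has mean at most one. Except with probability $3\lambda$, all $3N_0$ of these numbers are at most $N_0/\lambda$. In that case (7) implies $\rho_S(x)\le\Lambda$. A passing set thus has $\Pr[\rho_S>\Lambda]\le6\lambda+3\lambda=\kappa$.

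*Low-rank sets pass.* By (6), there are $k_0$ anchors whose spanning error, averaged over $x$, is at most $\lambda/4$. Put $\nu=R\sum_iP(\cdot\mid a_i)$. This measure dominates every allowed combination of the anchors, so

$$\sum_{a,b}\big(P(a,b)-P_S(a)\nu(b)\big)_+\le\lambda/4.$$

Hence $P(b\mid a)>2\nu(b)$ has probability at most $\lambda/2$. Since $\nu$ has mass $Rk_0$, the event $\nu(b)>(2Rk_0/\lambda)P_{\bar S}(b)$ also has probability at most $\lambda/2$. Thus $\Pr[\rho_S>\Lambda_0]\le\lambda$. We always have $\Pr[\rho_S<\lambda]\le\lambda$. The set $E=\{\lambda\le\rho_S\le\Lambda_0\}$ therefore has $P(E)\ge1-2\lambda$.

Call $(a,b)\in E$ *poor* if, for $(a',b')\sim P_S\otimes P_{\bar S}$,

$$\Pr\big[(a,b'),\ (a',b),\ (a',b')\in E\big]<\beta.$$

Let $p$ be the product measure of the poor pairs. Two applications of Cauchy–Schwarz show that a random rectangle has four poor corners with probability at least $p^4$. By definition, this probability is at most $p\beta$. So $p\le\lambda/\Lambda_0$, and the poor pairs have $P$-mass at most $\lambda$.

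For any other $x\in E$, a draw $x'\sim P$ completes a rectangle in $E$ with probability at least $\lambda\beta$. Such a rectangle satisfies (7). The trial therefore fails with probability at most $3\lambda+e^{-N_0\lambda\beta}\le4\lambda$.

*Testing the anchors.* If $S$ passes, estimate $\sigma_S(k)$ for $k\in\{m,m^3\}$ as follows. Draw $k$ anchors and $x$, sketch the seminorm on these $k+1$ strings, solve the minimization, and clip its value to $[0,1]$. By Lemma 5.5 the bias is at most $(R+1)/(4m^3)\le R/(2m^3)$. Averaging repetitions gives total error at most $R/m^3$. Accept if the estimate is at most $3R/k$ for both values of $k$.

The claim now follows from (6), with Hoeffding's inequality giving the stated confidence for all three estimates. ∎

We now prove the central estimate. Fix a tree of good clusters, and define

$$\varepsilon_S=\mathbb E\|F_S\theta_S(x)-\rho_S([x])\|_S.$$

The expectation is over the anchors, the sketches and an independent $x\sim P_S$.

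**Lemma 5.7 (Error propagation).** *Every leaf has $\varepsilon_S\le\eta$. Every internal node $S=U\sqcup W$ has*

$$\varepsilon_S\le4(\varepsilon_U+\varepsilon_W)+20\eta.$$

*If $U$ is a left child or the root, then*

$$\mathbb E\|\rho_U(c_U(x)-[x])\|_U\le2\varepsilon_U+3\eta.\tag{8}$$

*Proof.* At a leaf, the error is the probability that the symbol is missing from the anchors. This is at most $q/m\le\eta$.

All arguments of the sketches have $\ell_1$ norm at most $2R^2/\eta$. By Lemma 5.5, the expected maximum error of each sketch on this ball is at most $\eta^2$.

For any cluster $A$, let $c_A^*(x)$ minimize $\|\rho_A(c-[x])\|_A$ over $\|c\|_1\le R$. Goodness and the choice of $m$ give

$$\sigma_A(m)\le\eta,\qquad(2+Rm)\,\sigma_A(m^3)\le\eta.\tag{9}$$

*Step 1: the left child.* Comparing (3) with the feasible point $c_U^*(x)$ gives

$$\mathbb E\,\Phi_U(c_U(x),\theta_U(x))\le\sigma_U(m)+\varepsilon_U+2\eta^2.$$

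One more triangle inequality proves (8). The same argument applies at the root.

*Step 2: the right child.* By (2) and (8),

$$\mathbb E\,\Psi_S([y])\le2\varepsilon_U+3\eta\qquad\text{for }y\sim P_W.$$

Put $\nu=c_W^*(y)-[y]$. Every entry of $c_U(x)$ has absolute value at most $R$, so

$$\Psi_S(\nu)\le\mathbb E_x\|\rho([x],\nu)\|_S+R\sum_{i=1}^m\|\rho([a_i^U],\nu)\|_S.$$

The measure $\nu$ is independent of the anchors of $U$. Applying (2) to every term gives $\mathbb E\Psi_S(\nu)\le(1+Rm)\sigma_W(m^3)$. This is the reason right children receive more anchors.

We also have $\mathbb E\,\Phi_W(c_W^*(y),\theta_W(y))\le\sigma_W(m^3)+\varepsilon_W$. Compare (4) with $c_W^*(y)$. The two sketches cost at most $4\eta^2$, so (9) yields

$$\mathbb E\big[\Phi_W(c_W(y),\theta_W(y))+\Psi_S(c_W(y))\big]\le2\varepsilon_U+\varepsilon_W+8\eta.\tag{10}$$

*Step 3: combining the children.* Draw $x\sim P_U$ and $y\sim P_W$ independently. Put $g=\rho(c_U(x),c_W(y))$ and $g^*=\rho([x],[y])$. Then

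$$g-g^*=\rho\big(c_U(x)-[x],\,c_W(y)\big)+\rho\big([x],\,c_W(y)-[y]\big).$$

Average over $x$. The norm of the first term becomes $\Psi_S(c_W(y))$. By (2), the norm of the second becomes $\|\rho_W(c_W(y)-[y])\|_W$. The expectation of the latter is at most $\mathbb E\,\Phi_W(c_W(y),\theta_W(y))+\varepsilon_W$. Thus (10) gives

$$\mathbb E\|g-g^*\|_S\le2\varepsilon_U+2\varepsilon_W+8\eta.\tag{11}$$

*Step 4: normalizing.* Let

$$p=\|g^*\|_S=\frac{P_S(x,y)}{P_U(x)P_W(y)},$$

and let $\hat p$ be the denominator in (5). Then $F_S\theta_S(x,y)=g/\hat p$, while the target is $g^*/p$ whenever $p>0$. Changing measure from $P_S$ to $P_U\otimes P_W$ gives

$$\varepsilon_S=\mathbb E\|(p/\hat p)g-g^*\|_S.$$

Let $\Gamma$ be the maximum error of $\tilde\Phi_S$ on the ball above. We have

$$\hat p\ge\eta,\qquad\|g\|_S\le\hat p+\Gamma,\qquad|p-\hat p|\le\|g-g^*\|_S+\Gamma+\eta.$$

Consequently,

$$\|(p/\hat p)g-g^*\|_S\le\|g-g^*\|_S+\frac{|p-\hat p|}{\hat p}(\hat p+\Gamma)\le2\|g-g^*\|_S+\eta+\Gamma\Big(2+\frac p\eta\Big).$$

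The variable $\Gamma$ is independent of $(x,y)$, with $\mathbb E\Gamma\le\eta^2$, and $\mathbb Ep=1$. Taking expectations and using (11) completes the proof. ∎

### 5.4 Proof of the main theorem

We return to writing $P$ for the distribution on $\Sigma^n$.

**Theorem 5.8.** *There is a polynomial $Q$ with the following property. Suppose the learner is given $d,\varepsilon,\delta$ and a family $\mathcal R$. Suppose also that $\mathcal R$ contains all clusters of a tree on which $P$ has $\tau$-approximate rank $d$, where $\tau\le1/Q(n,q,d,1/\varepsilon)$.*

*Using conditional samples and time*

$$\mathrm{poly}(n,q,d,|\mathcal R|,1/\varepsilon,\log(1/\delta)),$$

*the learner outputs $\hat P$ with $D_{\mathrm{TV}}(P,\hat P)\le\varepsilon$ with probability at least $1-\delta$. The distribution $\hat P$ can be evaluated and sampled in polynomial time without the oracle.*

*Proof.* First assume an exact oracle and $6d\tau\le\tau_1$.

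*A suitable tree is found.* Balance the promised tree using Lemma 5.2. The set $C\setminus C'$ is the complement of $\bar C\cup C'$. By Lemma 5.1, all the new clusters are therefore $(d^2,6d\tau)$-low-rank.

Restrict this tree to the leaves $[t-1]$. By Lemma 5.1(a,b), its clusters are $(R,\tau_1)$-low-rank for $P_{[t]}$. They are all candidates in Algorithm 1.

Run the tests with total failure probability at most $\varepsilon/2$. If none fails, then for every $t$ Algorithm 1 finds a tree of good clusters with depth at most $h$. Condition on these trees.

*The predictions are accurate.* Each tree has fewer than $2n$ nodes. Unrolling Lemma 5.7 gives $\varepsilon_{\mathrm{root}}\le40n4^h\eta$.

By (1) and (8), the final linear combination in Algorithm 2 has expected $\ell_1$ error at most $83n4^h\eta$. Passing to a closest distribution at most doubles the $\ell_1$ error. The expected total variation error at position $t$, for a prefix drawn from $P$, is therefore at most $83n4^h\eta$.

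Couple $P$ and $\hat P$ one token at a time until they first disagree. Including the chance that a test fails, we obtain

$$\mathbb E\,D_{\mathrm{TV}}(P,\hat P)\le\varepsilon/2+83n^24^h\eta\le\varepsilon.$$

*Confidence.* Run this algorithm $O(\log(1/\delta))$ times with accuracy $\varepsilon/8$, defining $\tau_1$ accordingly. By Markov's inequality and independence, some run has error at most $\varepsilon/4$, except with probability $\delta/4$. Estimate every run's error to within $\varepsilon/8$ using

$$D_{\mathrm{TV}}(P,\hat P)=\mathbb E_{x\sim P}\big(1-\hat P(x)/P(x)\big)_+.$$

With probability at least $1-\delta/2$, the run with the smallest estimate has error at most $\varepsilon/2$.

*Conditional samples.* Put $\tau_0=\tau_1/(12d)$, and choose $Q$ so that $\tau\le\tau_0$. For each prefix of positive probability, imagine drawing $M$ conditional samples in advance. Their empirical next-token distributions define a distribution $\tilde P$.

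There are at most $q^n$ prefixes. By Hoeffding's inequality and a union bound, $M=\mathrm{poly}(n,q,1/\tau_0,\log(1/\delta))$ makes every empirical distribution $\tau_0/n$-accurate in $\ell_1$, with probability at least $1-\delta/2$. On this event $\|P-\tilde P\|_1\le\tau_0$, so $\tilde P$ has $2\tau_0$-approximate rank $d$ on the promised tree.

We implement an exact oracle for $\tilde P$ by drawing each prefix's samples when first needed and caching them. Evaluating a string stops at its first zero factor, so no impossible prefix is queried. Learning $\tilde P$ to error $\varepsilon/2$ proves the theorem. ∎

Taking $\mathcal R$ to be all intervals, or the clusters of a given tree, proves the first two parts of Theorem 1.4.

### 5.5 Implication: learning with no structural information

**Corollary 5.9.** *If $P$ has rank $d$ on an arbitrary unknown tree, it can be learned from conditional samples to total variation distance $\varepsilon$, with probability $1-\delta$, in time*

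$$\exp\big(O(\sqrt n\log^2n\log(dq))\big)\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

*Proof.* Assume $n\ge3$. As above, replace $P$ by a distribution within $\ell_1$ distance $\tau$ for which we have an exact oracle. We choose $\tau$ at the end.

Let $K=\lceil\sqrt n\rceil$. Each level of the balanced tree has at most $n/K$ clusters larger than $K$. Its maximal clusters of size at most $K$ therefore partition $[n]$ into $O(\sqrt n\log n)$ sets. Each is $(d^2,6d\tau)$-low-rank.

*Testing small sets.* For $|S|\le K$ and $b\sim P_{\bar S}$, we can compute the vector $p_b=P(x_S=\cdot\mid b)$ with at most $q^K$ probability evaluations. Let $\mu_S$ be the sum of all but the largest $d^2$ eigenvalues of $\mathbb E[p_bp_b^\top]$. Equivalently,

$$\mu_S=\min_{\dim V\le d^2}\mathbb E\operatorname{dist}_2(p_b,V)^2.$$

The Euclidean distance here is at most one and at most the $\ell_1$ distance. Hence every $(d^2,6d\tau)$-low-rank set has $\mu_S\le6d\tau$. Conversely, projecting the columns onto the optimal $V$ shows that $S$ is $(d^2,\sqrt{q^K\mu_S})$-low-rank.

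Estimate all these $\mu_S$ to within $6d\tau$ by sampling, and accept when the estimate is at most $12d\tau$. This takes time $n^{O(K)}\mathrm{poly}(q^K,1/\tau,\log(1/\delta))$. Every set in the partition is accepted. Every accepted set is $(d^2,\tau')$-low-rank, where $\tau'=\sqrt{18d\tau q^K}$.

*Building a tree.* Greedy set cover finds accepted sets $S_1,\dots,S_B$ covering $[n]$, with $B=O(\sqrt n\log^2n)$. By induction using Lemma 5.1(c), the union $S_1\cup\dots\cup S_j$ is $(d^{2j},(6d^2)^j\tau')$-low-rank.

Order the coordinates by the first set that contains them. Every initial segment differs from one of these unions in at most $K$ coordinates. On the tree that adds one coordinate at a time in this order, the distribution thus has $(6d^2)^B\tau'$-approximate rank $d^*=d^{2B}q^K$.

Theorem 5.8 applies to this tree with accuracy $\varepsilon/2$ once $(6d^2)^B\tau'\le1/Q(n,q,d^*,2/\varepsilon)$. Both this condition and $\tau\le\varepsilon$ hold for

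$$1/\tau=\exp\big(O(\sqrt n\log^2n\log(dq))\big)\cdot\mathrm{poly}(1/\varepsilon).$$

This gives the stated running time. ∎

## 6 Conclusions and Future Directions

Next-token samples suffice to learn hierarchical distributions without nondegeneracy assumptions, even when their left-to-right rank is exponential. Two limitations remain.

**Arbitrary unknown trees.** Our polynomial bound needs a polynomial-size family of candidate clusters. A compatible leaf order supplies one. Without such information we prove only a subexponential bound.

**Problem 6.1.** Can a latent tree with an arbitrary unknown leaf order be learned from conditional samples in polynomial or quasi-polynomial time?

**Trees that vary between samples.** Our analysis uses one tree for the whole distribution. In a probabilistic context-free grammar, the tree is itself hidden and random.

**Problem 6.2.** Is there a polynomial-time guarantee when each sample has its own unobserved parse tree?

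## References

- [AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- [Bre74] R. Brent. The parallel evaluation of general arithmetic expressions. *JACM*, 1974.
- [CGG01] M. Cryan, L. A. Goldberg and P. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 2001.
- [CHLW14] J. Cadney, M. Huber, N. Linden and A. Winter. Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.*, 2014.
- [GLS25] N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
- [KDDC23] V. Kandiros, C. Daskalakis, Y. Dagan and D. Choo. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023.
- [LM25] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
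- [MKKZ23] G. Mahajan, S. Kakade, A. Krishnamurthy and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- [MR05] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- [MW15] I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *JMLR*, 2015.
- [PSX11] A. Parikh, L. Song and E. Xing. A spectral algorithm for latent tree graphical models. *ICML*, 2011.
- [Sin64] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
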